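\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cau}{\mathrm{Cauchy}(0,1)}

\begin{document}

\title{Heavy Tails and Overwhelmed Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pillai and Meng proved that convex combinations of the coordinatewise ratios of two i.i.d.\ centered Gaussian vectors are distributed as if the ratios were independent. Call any random vector with this property \emph{overwhelmed}. We determine which marginal distributions allow it. A dependent overwhelmed vector with given marginals exists if and only if at least two of them satisfy Krein's condition
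\[
\int_{\R}\frac{\log f(x)}{1+x^2}\,dx>-\infty ,
\]
where $f$ is the density of the absolutely continuous part. Otherwise the convex combinations determine the joint law, whatever it is. If all marginals are absolutely continuous and satisfy the condition, there is an overwhelmed vector for which every rational linear combination with coefficients of both signs has a singular law. Two special kinds of dependence lead back to the Cauchy distribution. If the absolute values of an overwhelmed pair are tail dependent, both have tails $t^{-1+o(1)}$. If one member of an overwhelmed pair is a nonconstant function of the other, it is Cauchy distributed. Finally, rotational invariance is not necessary for all convex combinations of ratios to be standard Cauchy, but it is necessary in the centered jointly Gaussian case.
\end{abstract}
\maketitle

\section{Introduction}
Let $m\ge2$, and let $X,Y$ be independent $\mathrm N(0,\Sigma)$ vectors in $\R^m$, where $\Sigma$ has positive diagonal entries. Put $Z_j=X_j/Y_j$ and consider weights
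\begin{equation}\label{eq:w}
w_1,\dots,w_m\ge0,\qquad w_1+\dots+w_m=1 .
\end{equation}
Pillai and Meng \cite{PM16} proved the conjecture of Drton and Xiao \cite{DX16} that $\sum_jw_jZ_j$ is standard Cauchy. This is the law the sum would have if the $Z_j$ were independent. They speculated that heavy marginal tails can overwhelm dependence more generally. Pillai \cite{Pil16} used rotational invariance to find many more examples, all with Cauchy marginals, and proposed the problem of characterizing the phenomenon. Xu, Cohen, Davis and Samorodnitsky \cite{XCDS22} showed that it fails for two closely related transformations of Gaussian vectors, and asked again how far it extends. See \cite{LX20} for an asymptotic analogue used to combine $p$-values, and \cite{Liu26} for converse results about the weights.

We study the exact form of this question. We say that a random vector $Z=(Z_1,\dots,Z_m)$ is \emph{overwhelmed} if
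\begin{equation}\label{eq:over}
\sum_{j=1}^m w_jZ_j\ \overset{d}{=}\ \sum_{j=1}^m w_jZ_j'\qquad\text{for all $w$ satisfying \eqref{eq:w}},
\end{equation}
where the $Z_j'$ are independent and $Z_j'\overset d=Z_j$. We call a distribution on $\R$ a \emph{Krein law} if the density $f$ of its absolutely continuous part satisfies
\begin{equation}\label{eq:krein}
\int_\R\frac{\log f(x)}{1+x^2}\,dx>-\infty .
\end{equation}
A probability density satisfying \eqref{eq:krein} is a \emph{Krein density}. For a positive continuous density, \eqref{eq:krein} asks that both tails be heavy enough. It holds for every Student density, and fails for the Gaussian and Laplace densities.

Our main result, Theorem \ref{thm:main}, shows that \eqref{eq:krein} is the exact threshold: a dependent overwhelmed vector with prescribed marginals exists if and only if at least two of the marginals are Krein laws. The transition is abrupt. Below the threshold, the convex combinations determine every joint law. When the marginals have Krein densities, independence cannot be told apart from a singular law in which every two coordinates have maximal correlation one. The same holds with independence replaced by any nonsingular Gaussian or Student copula.

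Thus the phenomenon occurs far from the Cauchy distribution, and even when all moments are finite. Section \ref{sec:strong} identifies what is special about Cauchy. If the absolute values of an overwhelmed pair are tail dependent, their tails are $t^{-1+o(1)}$, so that heavier power tails are excluded as well as lighter ones. If one member of the pair is a nonconstant function of the other, it has exactly a Cauchy law. In Section \ref{sec:ratios} we return to ratios. We answer the question in \cite[Remark 3.7]{Pil16}, and we show that Pillai's block matrices account for all nonsingular centered Gaussian examples.

The closest earlier work concerns the Cram\'er--Wold theorem with a restricted set of directions. Uniqueness is known under moment determinacy or quasi-analyticity assumptions \cite{BMR97,CFR07,Mas18,GG21}, and \cite{GG21} allows one coordinate to be unrestricted. By Krein's classical criterion \cite{Kre45,Lin97}, a law determined by its moments is not a Krein law. So, for the directions \eqref{eq:w}, our uniqueness condition is weaker than moment determinacy of the marginals. This half of Theorem \ref{thm:main} follows quickly from the F.\ and M.\ Riesz theorem, and most of the work lies in the construction. The non-uniqueness examples in \cite{BMR97,CFR07} are pairs of laws built for the purpose. Here one of the two laws is prescribed, and its marginal densities need not have any regularity.

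\section{Hardy Spaces and a Common Phase}
We write $\widehat\mu(t)=\int e^{it\cdot z}\mu(dz)$, and use the same notation for densities. For probability measures on $\R^m$, we write $\mu\simeq\nu$ if every convex combination of the coordinates has the same law under $\mu$ and $\nu$. Since $\widehat\mu(-t)=\overline{\widehat\mu(t)}$,
\begin{equation}\label{eq:orthant}
\mu\simeq\nu\quad\Longleftrightarrow\quad\widehat\mu=\widehat\nu\ \text{ on }[0,\infty)^m .
\end{equation}
Such measures have the same marginals. A vector is overwhelmed when its law is related in this way to the product of its marginals.

Let $H^1$ and $H^\infty$ be the Hardy spaces of the upper half-plane. We identify their elements with their boundary values on $\R$, and recall that $H^\infty\cdot H^1\subset H^1$. The following facts are classical; see \cite[Chapter II]{Gar81}. The first is the F.\ and M.\ Riesz theorem.

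\begin{lemma}\label{lem:hardy}\leavevmode
\begin{enumerate}
\item[(i)] A finite complex measure $\rho$ on $\R$ satisfies $\widehat\rho(t)=0$ for all $t\ge0$ if and only if $\rho=h\,dx$ with $h\in H^1$.
\item[(ii)] An integrable function $f\ge0$ is the modulus of a nonzero element of $H^1$ if and only if it satisfies \eqref{eq:krein}.
\item[(iii)] If $h\in H^1$ and $\Im z>0$, then $|h(z)|\le\|h\|_1/(\pi\Im z)$.
\item[(iv)] The quotients of $H^\infty$ functions form a field $\mathcal N$ of meromorphic functions which contains $H^1$. Each element of $\mathcal N$ has boundary values almost everywhere and is determined by them.
\end{enumerate}
\end{lemma}

Our starting point is the copula $f^{(1)}$ of \cite[Lemma 4.1]{Pil16}. For $\alpha>0$, let $f(x)=C_\alpha(1+x^2)^{-(\alpha+1)/2}$ be a rescaled Student density. It is the modulus of $h(x)=C_\alpha(1-ix)^{-\alpha-1}\in H^1$, and
\begin{equation}\label{eq:student}
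f(x)f(y)+\Re\big(h(x)\overline{h(y)}\big)
=f(x)f(y)\big\{1+\cos\big[(\alpha+1)(\arctan x-\arctan y)\big]\big\}.
\end{equation}
For $\alpha=1$ this is $f^{(1)}$. By Lemma \ref{lem:hardy}(i), the Fourier transforms of $h(x)\overline{h(y)}$ and $\overline{h(x)}h(y)$ both vanish on $[0,\infty)^2$. Hence \eqref{eq:student} is the density of an overwhelmed pair for every $\alpha>0$. A one-dimensional perturbation by an $H^1$ function is familiar from the moment problem \cite{Lin97}.

All our necessary conditions come from the next lemma.

\begin{lemma}\label{lem:product}
Let $\mu\simeq\nu$ have marginals $F_1,\dots,F_m$. Let $g_1,\dots,g_m$ be bounded Borel functions on $\R$. Suppose that $g_j$ agrees almost everywhere with an element of $H^\infty$ whenever $F_j$ is a Krein law. Then
\[
\int\prod_{j=1}^m g_j(z_j)\,\mu(dz)=\int\prod_{j=1}^m g_j(z_j)\,\nu(dz).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:orthant}, the identity holds for the functions $e^{it_jz_j}$ with $t_j\ge0$. We replace them by the $g_j$ one at a time. Suppose that this has been done for $j<k$. Fix $t_j\ge0$ for $j>k$, and define
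\[
\rho(B)=\int\mathbf 1_B(z_k)\prod_{j<k}g_j(z_j)\prod_{j>k}e^{it_jz_j}\,(\mu-\nu)(dz).
\]
Then $\widehat\rho=0$ on $[0,\infty)$, so $\rho=h\,dx$ with $h\in H^1$. If $F_k$ is a Krein law, then $g_kh\in H^1$, and this function has integral zero. Otherwise, $|\rho|$ is at most a constant multiple of $F_k$, and Lemma \ref{lem:hardy}(ii) forces $h=0$. In both cases $\int g_k\,d\rho=0$.
\end{proof}

In \cite{PM16,Pil16}, all coordinates are driven by one uniform angle. We will attach a common angle to arbitrary Krein densities. To keep the resulting densities positive, we need multiples of $f$ that have a one-sided spectrum and are nearly nonnegative. The analytic cut-off in the next proof is a standard device of Hardy space theory, in the manner of Havin's lemma.

\begin{lemma}\label{lem:mult}
Let $f$ be a Krein density and let $0<\delta<1$. There exist $L>0$ and a measurable function $s:\R\to\mathbb C$ with $|s|\le1$ such that
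\begin{enumerate}
\item[(i)] $\operatorname{dist}(s(x),[0,1])\le\delta$ for almost every $x$;
\item[(ii)] $\int|1-s|f\,dx\le\delta$;
\item[(iii)] $\widehat{sf}(t)=0$ for all $t\ge L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h\in H^1$ with $|h|=f$ and put $\varphi=f/h$, so that $|\varphi|=1$ almost everywhere. Let $k_L(x)=(1-\cos Lx)/(\pi Lx^2)$ be the Fej\'er kernel and set $\varphi_L=k_L*\varphi$. Then $|\varphi_L|\le1$, and $\varphi_L\to\varphi$ almost everywhere as $L\to\infty$. Moreover $e^{iLx}\varphi_L\in H^\infty$, because it is the convolution of $e^{iLx}k_L\in H^1$ with a bounded function.

Put $r_L=\varphi_L/\varphi$ and $E_L=\{|r_L-1|>\delta/2\}$. If $\gamma$ denotes the standard Cauchy law, then $\gamma(E_L)\to0$. Let $\eta=\delta/\pi$. Let $U_L$ be the analytic function on the upper half-plane with $\Im U_L(i)=0$ whose real part is the Poisson integral of
\[
\delta^{-1/\eta}\,\mathbf 1_{E_L}+1/L .
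\]
Harmonic conjugation is a contraction on $L^2(\gamma)$, so $U_L\to0$ in $L^2(\gamma)$. Since $\Re U_L>0$, the principal power satisfies $|\arg U_L^\eta|\le\delta/2$. Therefore $G_L=1/(1+U_L^\eta)$ belongs to $H^\infty$, and
\[
|G_L|\le\min(1,|U_L|^{-\eta}),\qquad|\arg G_L|\le\delta/2 .
\]

Take $s=r_LG_L$. Almost everywhere on $E_L$ we have $|s|\le|U_L|^{-\eta}\le\delta$. Off $E_L$ we have $|s-G_L|\le\delta/2$ and $\big|G_L-|G_L|\big|\le\delta/2$. This proves (i). As $L\to\infty$, $s$ tends to $1$ in $\gamma$-measure and $|s|\le1$, so (ii) holds for large $L$. Finally $e^{iLx}sf=(e^{iLx}\varphi_L)G_Lh\in H^1$, which gives (iii).
\end{proof}

The next lemma locks several coordinates to a common phase without changing the law of any convex combination.

\begin{lemma}\label{lem:phase}
Let $a\in\R^m$ have entries of both signs, let $S=\{j:a_j\ne0\}$, and let $0<\varepsilon<1/2$. Let $P$ be a product probability measure on $\R^m$ whose $j$th factor has a Krein density $f_j$ for each $j\in S$. For all large $N$ there are probability measures $P_N\simeq P$ such that $P_N\to P$ weakly and
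\[
\limsup_{N\to\infty}|\widehat{P_N}(Na)-1|\le3m\varepsilon .
\]
Each $P_N$ is a finite mixture of product measures whose factors have Krein densities for $j\in S$, and are the factors of $P$ for $j\notin S$.
\end{lemma}

\begin{proof}
Suppose that $a$ has $p_+$ positive and $p_-$ negative entries. Put $n_j=p_-$ if $a_j>0$, and $n_j=-p_+$ if $a_j<0$. Then
\[
\sum_{j\in S}n_j=0,\qquad 1\le|n_j|<m,\qquad b_j:=a_j/n_j>0 .
\]
Fix an integer $M\ge m/\varepsilon$ and let $c_n=(1-\varepsilon)\big(1-\frac n{M+1}\big)$. Then $c_n\ge1-2\varepsilon$ for $n\le m$. The periodic Fej\'er kernel is nonnegative, so
\[
K(\theta):=1+2\sum_{n=1}^Mc_n\cos n\theta\ \ge\ \varepsilon .
\]
Apply Lemma \ref{lem:mult} to $f_j$ with $\delta=\varepsilon/(4M)$ to obtain $s_j$ and $L_j$. Let $N$ be so large that $Nb_j\ge L_j$ for all $j\in S$. For $|\omega|=1$ define
\[
f_{j,\omega}(x)=f_j(x)\Big\{1+2\Re\Big[s_j(x)\sum_{n=1}^Mc_n\omega^ne^{inNb_jx}\Big]\Big\}.
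\]
If $s_j(x)$ is replaced by the nearest point $u\in[0,1]$, the expression in braces takes the form $1-u+uK(\theta)$, which is at least $\varepsilon$. The replacement changes it by at most $2M\delta=\varepsilon/2$. Thus $f_{j,\omega}\ge\varepsilon f_j/2$ almost everywhere.

Writing $\sigma_j=\widehat{s_jf_j}$, we have
\begin{equation}\label{eq:fhat}
\widehat{f_{j,\omega}}(t)=\widehat{f_j}(t)+\sum_{n=1}^Mc_n\Big[\omega^n\sigma_j(nNb_j+t)+\omega^{-n}\,\overline{\sigma_j(nNb_j-t)}\Big].
\end{equation}
At $t=0$ the whole sum vanishes, so $f_{j,\omega}$ is a Krein density. For $t\ge0$ the terms with $\omega^n$ vanish. In that case \eqref{eq:fhat} is a polynomial in $\omega^{-1}$ of degree at most $M$, with constant term $\widehat{f_j}(t)$.

Let $P^\omega$ be the product measure obtained from $P$ by replacing $f_j$ with $f_{j,\omega}$ for $j\in S$. Let $P_N$ be the average of $P^\omega$ over the $(mM+1)$st roots of unity. For $t\in[0,\infty)^m$, the transform $\widehat{P^\omega}(t)$ is a polynomial in $\omega^{-1}$ of degree at most $mM$, with constant term $\widehat P(t)$. Averaging leaves only that term, so $P_N\simeq P$.

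Now let $N\to\infty$ and apply the Riemann--Lebesgue lemma to \eqref{eq:fhat}. For fixed $t\in\R$ the sum tends to zero, so $P_N\to P$ weakly. At $t=Na_j=n_jNb_j$ exactly one term survives:
\[
\widehat{f_{j,\omega}}(Na_j)\longrightarrow\omega^{-n_j}\beta_j ,
\]
where $\beta_j$ is $c_{|n_j|}\sigma_j(0)$ or its conjugate. Here $|\beta_j|\le1$ and $|\beta_j-1|\le2\varepsilon+\delta\le3\varepsilon$. The powers of $\omega$ cancel in the product over $S$. Hence $\widehat{P_N}(Na)\to\prod_{j\in S}\beta_j$, which is within $3m\varepsilon$ of $1$.
\end{proof}

\section{Overwhelmed dependence from Krein's condition}
Call a copula \emph{regular} if it has a lower semicontinuous density $c$ on $(0,1)^m$ such that, for some $\kappa>0$ and $q\ge0$,
\begin{equation}\label{eq:regular}
c(u)\ \ge\ \kappa\prod_{j=1}^m\{u_j(1-u_j)\}^q .
\end{equation}
The independence copula is regular. The law with copula $c$ and marginals $F_j$ is the law of $(F_1^{-1}(U_1),\dots,F_m^{-1}(U_m))$, where $U$ has density $c$. We can now state the main theorem.

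\begin{theorem}\label{thm:main}
Let $F_1,\dots,F_m$ be distributions on $\R$, and let $J$ be the set of indices $j$ for which $F_j$ is a Krein law.
\begin{enumerate}
\item[(a)] Suppose that $|J|\le1$. If $\mu$ has marginals $F_1,\dots,F_m$ and $\nu\simeq\mu$, then $\nu=\mu$. In particular, an overwhelmed vector with these marginals has independent coordinates.
\item[(b)] Suppose that $|J|\ge2$. Then there is an overwhelmed vector with these marginals whose coordinates are not independent.
\item[(c)] Suppose that $|J|\ge2$ and that $F_j$ is absolutely continuous for each $j\in J$. Let $\mu$ have these marginals and a regular copula. Then every weak neighborhood of $\mu$ contains a law $\nu\simeq\mu$ such that
\begin{equation}\label{eq:lock}
\limsup_{N\to\infty}|\widehat\nu(Na)|=1
\end{equation}
for every $a\in\mathbb Q^m$ that is supported in $J$ and has entries of both signs. If $Z\sim\nu$, the law of each such $a\cdot Z$ is singular with respect to Lebesgue measure, and any two coordinates indexed by $J$ have maximal correlation one. The laws $\nu$ and $\mu$ are mutually singular.
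\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $J\subset\{m\}$. Lemma \ref{lem:product} gives $\widehat\mu=\widehat\nu$ on $\R^{m-1}\times[0,\infty)$. Complex conjugation extends the equality to $\R^m$.

(b) We may assume that $1,2\in J$. For $j=1,2$, let $f_j$ be the density of the absolutely continuous part of $F_j$, and choose $h_j\in H^1$ with $|h_j|=f_j$. The measure
\[
F_1(dx)F_2(dy)+\Re\big(h_1(x)\overline{h_2(y)}\big)\,dx\,dy
\]
is nonnegative. As in \eqref{eq:student}, the Fourier transform of the second term vanishes on $[0,\infty)^2$. So this is the law of an overwhelmed pair with marginals $F_1,F_2$. If the second term were zero, a nonzero multiple of $h_1$ would be real on $\R$. Its Fourier transform would then vanish on both half-lines, which is impossible. Take the remaining coordinates independent of this pair and of each other.

(c) Call a probability measure \emph{admissible} if it is a countable mixture of product measures whose factors indexed by $J$ have Krein densities.

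\emph{Step 1: $\mu$ is admissible.} Put $g(u)=c(u)/\prod_j\{u_j(1-u_j)\}^q$ on the open cube, and $g=\kappa$ on its boundary. Then $g\ge\kappa$ is lower semicontinuous on $[0,1]^m$. Hence there are continuous functions $0<g_1<g_2<\cdots$ on $[0,1]^m$ which converge pointwise to $g$.

Let $\mathcal C$ consist of the finite sums of products $\prod_jp_j(u_j)$, where each $p_j$ is continuous and strictly positive on $[0,1]$. Every nonnegative continuous function on the cube is a uniform limit of elements of $\mathcal C$: take Bernstein polynomials and add a small constant to each factor. We can therefore choose $v_1,v_2,\ldots\in\mathcal C$ successively so that
\[
g_n<v_1+\dots+v_n<g_{n+1}.
\]
Indeed, it suffices to take $v_n$ close to the positive function $(g_n+g_{n+1})/2-\sum_{k<n}v_k$. It follows that $g=\sum_nv_n$.

This writes $c$, and hence $\mu$, as a countable mixture of products. In each component of $\mu$, the factor with index $j\in J$ has a density bounded below by a positive multiple of
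\[
\{F_j(x)(1-F_j(x))\}^qf_j(x),
\]
where $F_j(x)$ is the distribution function and $f_j$ its density. By Jensen's inequality,
\[
\log F_j(x)\ge\int_{x-1}^x\log f_j(y)\,dy,\qquad
\log(1-F_j(x))\ge\int_x^{x+1}\log f_j(y)\,dy .
\]
The ratio $(1+y^2)/(1+x^2)$ is bounded for $|x-y|\le1$. So Fubini's theorem and \eqref{eq:krein} show that both logarithms on the left are integrable against $dx/(1+x^2)$. The factor therefore has a Krein density.

\emph{Step 2: a category argument.} Let $\mathcal S$ be the set of admissible laws $\nu\simeq\mu$, and let $\mathcal K$ be its closure in the space of probability measures on $\R^m$ with the weak topology. Then $\mu\in\mathcal K$, and $\mathcal K$ is completely metrizable. By \eqref{eq:orthant}, every $\nu\in\mathcal K$ satisfies $\nu\simeq\mu$. For $a$ as in the statement and $n\ge1$, the set
\[
O_{a,n}=\{\nu\in\mathcal K:\ |\widehat\nu(Na)|>1-1/n\ \text{ for some }N\ge n\}
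\]
is open in $\mathcal K$. We claim that it is dense.

Let $\nu\in\mathcal S$, and choose $\varepsilon>0$ with $(3m+2)\varepsilon<1/n$. Select finitely many product components of $\nu$ with total weight at least $1-\varepsilon$. Replace each selected component $P$ by the measure $P_N$ of Lemma \ref{lem:phase}, with the same $N$ for all. The resulting laws $\nu_N$ belong to $\mathcal S$, converge to $\nu$, and satisfy
\[
\limsup_{N\to\infty}|\widehat{\nu_N}(Na)-1|\le(3m+2)\varepsilon .
\]
Thus $\nu_N\in O_{a,n}$ for large $N$, and the claim follows. By Baire's theorem, the intersection of the countably many sets $O_{a,n}$ is dense in $\mathcal K$. Its elements satisfy \eqref{eq:lock}.

\emph{Step 3: consequences of \eqref{eq:lock}.} Let $Z\sim\nu$. If the absolutely continuous part of the law of $a\cdot Z$ has mass $\beta$, the Riemann--Lebesgue lemma bounds the left side of \eqref{eq:lock} by $1-\beta$. Hence $\beta=0$. Under $\mu$, the coordinates indexed by $J$ have a joint density, so the same linear combination has a density. Therefore $\nu$ and $\mu$ are mutually singular. Finally, let $j,k\in J$ be distinct. The unimodular variables $e^{iNZ_j}$ and $e^{iNZ_k}$ have means tending to zero, while $|\E e^{iN(Z_j-Z_k)}|\to1$ along a sequence. Maximal correlation also bounds the correlation of complex functions, so it equals one.
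\end{proof}

\begin{example}
The density proportional to $\exp\{-|x|/\log^\beta(e+|x|)\}$ is a Krein density exactly when $\beta>1$. With $\beta=1$, an overwhelmed vector with these marginals has independent coordinates. With $\beta>1$, there is an overwhelmed vector for which every difference $Z_j-Z_k$, $j\ne k$, has a singular law. In both cases all moments are finite and there is no exponential moment. A law that omits an interval is never a Krein law. So Pareto, L\'evy and lognormal marginals admit no dependent overwhelmed vector.
\end{example}

\begin{example}
Nonsingular Gaussian copulas are regular. If $u_j=\Phi(x_j)$, then $c(u)\ge\kappa e^{-q|x|^2/2}$ for suitable $\kappa$ and $q$, while $u_j(1-u_j)\le e^{-x_j^2/2}$. The same comparison, with powers of $1+x_j^2$ in place of exponentials, applies to nonsingular Student copulas. For these copulas and absolutely continuous marginals, the joint law is therefore determined by its convex combinations if and only if $|J|\le1$.
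\end{example}

\begin{remark}
Some assumption on the copula is needed in (c). If $Z_2=-Z_1$, the laws of $Z_1$ and $(Z_1+Z_2)/2$ determine the joint law, whatever the tails.
\end{remark}

\section{Cauchy from tail dependence and functional dependence}\label{sec:strong}
The dependence constructed above links the coordinates through rapidly oscillating functions. We now consider dependence between their large values. Say that $|Z_1|$ and $|Z_2|$ are \emph{tail dependent} if both are unbounded and there is $\lambda>0$ such that
\begin{equation}\label{eq:tail}
\liminf_{t\to\infty}\P\big(|Z_j|>R\ \big|\ |Z_k|>t\big)\ge\lambda
\qquad\text{for all }R>0,\quad(j,k)\in\{(1,2),(2,1)\}.
\end{equation}
For unbounded variables with continuous distribution functions, this holds whenever the usual upper tail dependence coefficient of $(|Z_1|,|Z_2|)$ is positive. Integer tail indices are known to be exceptional in Cram\'er--Wold theorems for regular variation \cite{BDM02,BL09}. The next theorem assumes no regular variation, and singles out one exponent.

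\begin{theorem}\label{thm:tail}
Suppose that $(Z_1,Z_2)$ is overwhelmed and that $|Z_1|$ and $|Z_2|$ are tail dependent. Then
\[
\lim_{t\to\infty}\frac{\log\P(|Z_j|>t)}{\log t}=-1,\qquad j=1,2 .
\]
\end{theorem}

\begin{proof}
By symmetry it suffices to treat $j=2$. We first show that $\E Z_2^2=\infty$. Otherwise we could differentiate the identity
\[
\E e^{isZ_1+itZ_2}=\E e^{isZ_1}\,\E e^{itZ_2},\qquad s,t\ge0,
\]
twice from the right at $t=0$. This gives $\E[Z_2^2e^{isZ_1}]=\E Z_2^2\,\E e^{isZ_1}$ for $s\ge0$, and by conjugation for all $s$. Thus $\E[Z_2^2\mid Z_1]=\E Z_2^2$. Then $\P(|Z_2|>R\mid|Z_1|>t)\le\E Z_2^2/R^2$ for all $t$, contrary to \eqref{eq:tail}.

The function $\psi(z)=z/(z+i)$ maps the upper half-plane into the disc $|\psi-1/2|<1/2$. Its positive principal powers therefore belong to $H^\infty$. Fix $0<\varepsilon<1$ and put $G=\psi(Z_1/R)^{\varepsilon/\pi}$. Then
\[
|G|\le1,\qquad\big|G-|G|\big|\le\tfrac\varepsilon2|G|,\qquad|G|\ge\tfrac12\ \text{ on }\{|Z_1|>R\}.
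\]
Since $\psi(0)=0$, dominated convergence lets us fix $R$ so large that $|\E G|\le\varepsilon\lambda/16$. For $t>0$ define
\[
A(t)=\E\Big[|G|\,\frac{Z_2^2}{Z_2^2+t^2}\Big],\qquad B(t)=\E\Big[\frac{Z_2^2}{Z_2^2+t^2}\Big].
\]
Differentiation under the expectation gives
\[
A(t)+tA'(t)=\E\Big[|G|\,\frac{Z_2^2(Z_2^2-t^2)}{(Z_2^2+t^2)^2}\Big]=\Re\E\big[|G|\,\psi(Z_2/t)^2\big].
\]
By Lemma \ref{lem:product}, $\E[G\,\psi(Z_2/t)^2]=\E G\;\E[\psi(Z_2/t)^2]$. As $|\psi(y/t)|^2=y^2/(y^2+t^2)$, we obtain
\begin{equation}\label{eq:ode}
|A(t)+tA'(t)|\le\frac\varepsilon2A(t)+\frac{\varepsilon\lambda}{16}B(t).
\end{equation}

By \eqref{eq:tail}, there is $y_0$ such that $\P(|Z_1|>R,|Z_2|>y)\ge\frac\lambda2\P(|Z_2|>y)$ for $y\ge y_0$. Hence
\[
A(t)\ge\frac12\int_0^\infty\P(|Z_1|>R,|Z_2|>y)\,\frac{\partial}{\partial y}\Big(\frac{y^2}{y^2+t^2}\Big)dy
\ge\frac\lambda4\Big(B(t)-\frac{y_0^2}{t^2}\Big).
\]
Because $\E Z_2^2=\infty$, we have $t^2B(t)\to\infty$. So $\lambda B(t)/8\le A(t)\le B(t)$ for all large $t$, and \eqref{eq:ode} yields
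\[
\Big|1+\frac{tA'(t)}{A(t)}\Big|\le\varepsilon
\]
for such $t$. After integration, all limit points of $\log A(t)/\log t$ lie in $[-1-\varepsilon,-1+\varepsilon]$. The same is then true for $B$, which does not depend on $\varepsilon$. Thus $B(t)=t^{-1+o(1)}$.

It follows that $\P(|Z_2|>t)\le2B(t)=t^{-1+o(1)}$, and therefore $\E[Z_2^2;|Z_2|\le t]\le t^{1+o(1)}$. For the lower bound, fix $\delta>0$ and note that
\[
B(t^{1+\delta})\le t^{-2-2\delta}\,\E[Z_2^2;|Z_2|\le t]+\P(|Z_2|>t).
\]
The left side is $t^{-1-\delta+o(1)}$, and the first term on the right is at most $t^{-1-2\delta+o(1)}$. Hence $\P(|Z_2|>t)\ge t^{-1-\delta+o(1)}$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{example}
The marginals in Theorem \ref{thm:tail} need not be Cauchy. Let $C\sim\Cau$, let $V_1,V_2$ be uniform on $[1,2]$, and take the three independent. For $Z_j=V_jC$ and $s,t\ge0$,
\[
\E e^{isZ_1+itZ_2}=\E e^{-sV_1}\,\E e^{-tV_2}.
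\]
So the pair is overwhelmed, and \eqref{eq:tail} holds with $\lambda=1$.
\end{example}

Functional dependence does force a Cauchy law. We use the Cayley transform
\[
\zeta(z)=\frac{1+iz}{1-iz},
\]
which maps the upper half-plane onto the unit disc and satisfies $\zeta(\tan\theta)=e^{2i\theta}$.

\begin{theorem}\label{thm:function}
Suppose that $(Z_1,Z_2)$ is overwhelmed, that $Z_2=T(Z_1)$ for a Borel function $T$, and that $Z_2$ is not almost surely constant. Then $Z_2$ has a Cauchy distribution with some location and scale. Moreover, $T$ agrees almost everywhere with the boundary values of an analytic map of the upper half-plane into itself.
\end{theorem}

\begin{proof}
The pair is dependent, so both marginals $F_1,F_2$ are Krein laws by Theorem \ref{thm:main}(a). Put $\tau=\zeta\circ T$ and $c_k=\E\,\tau(Z_1)^k$. Then $|\tau|=1$ on $\R$ and $|c_1|<1$. By Lemma \ref{lem:product}, the Fourier transform of the measure $(\tau^k-c_k)\,dF_1$ vanishes on $[0,\infty)$. So this measure equals $h_k\,dx$, with $h_k\in H^1$ and $\|h_k\|_1\le2$.

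The function $v=\tau-c_1$ is bounded away from zero. The case $k=1$ therefore shows that $F_1$ has the density $f=h_1/v$, and that $h_1\ne0$. We have
\begin{equation}\label{eq:hk}
(\tau^k-c_k)f=h_k,\qquad k\ge1 .
\end{equation}

We claim that $v$ is the boundary function of an element of the field $\mathcal N$. Let $d_k=\E\,v(Z_1)^k$. The function $(v^k-d_k)f$ is a linear combination of $h_1,\dots,h_k$. Dividing by $h_1=vf$, we find that
\[
Q_2=v-\frac{d_2}v\qquad\text{and}\qquad Q_3=v^2-\frac{d_3}v
\]
belong to $\mathcal N$. If $d_2=0$, the claim follows. Otherwise put $\beta=d_3/d_2$ and observe that
\[
(Q_2-\beta)\,v=Q_3-\beta Q_2-d_2 .
\]
If $Q_2-\beta$ were zero, $v$ would satisfy a quadratic equation almost everywhere. Then $Z_2$ would take at most two values, which is impossible for a Krein law. We may thus divide by $Q_2-\beta$, and the claim is proved.

Consequently $\tau$ and $f$ extend to elements of $\mathcal N$, and \eqref{eq:hk} holds throughout the half-plane. At any point $z$ where both extensions are finite and $f(z)\ne0$, Lemma \ref{lem:hardy}(iii) gives
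\[
|\tau(z)|^k\le1+\frac2{\pi|f(z)|\Im z}\qquad\text{for all }k .
\]
Hence $|\tau(z)|\le1$ off a discrete set, and so $\tau\in H^\infty$. As $\tau$ is not constant, $\zeta^{-1}\circ\tau$ is an analytic map of the half-plane into itself, with boundary values $T$.

Finally $\tau h_k\in H^1$, so
\[
0=\int\tau h_k\,dx=c_{k+1}-c_1c_k .
\]
Thus $\E\,\zeta(Z_2)^k=c_1^k$ for all $k\ge0$. Write $c_1=\zeta(a+ib)$ with $b>0$. By the Poisson formula, a Cauchy variable with location $a$ and scale $b$ gives the same moments. These moments determine a probability measure on the circle, so $Z_2$ has that Cauchy law.
\end{proof}

\begin{remark}
In the other direction, let $Z_1$ be Cauchy and let $T$ be an analytic map of the half-plane into itself with real boundary values almost everywhere. The Poisson formula applied to $e^{isz+itT(z)}$, $s,t\ge0$, shows that $(Z_1,T(Z_1))$ is overwhelmed. This is the mechanism of Pitman and Williams \cite{PW67} and Letac \cite{Let77}. Their results start from a Cauchy variable, whereas Theorem \ref{thm:function} assumes no particular form for either marginal.
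\end{remark}

\section{Ratios and Copulas of Cauchy Distributions}\label{sec:ratios}
Let $X,Y$ be random vectors in $\R^m$, not necessarily independent, with $\P(Y_j=0)=0$ for all $j$. Write $W_j=Y_j+iX_j=R_je^{i\Theta_j}$, so that $X_j/Y_j=\tan\Theta_j$. We ask when
\begin{equation}\label{eq:cauchy}
\sum_{j=1}^mw_j\frac{X_j}{Y_j}\sim\Cau\qquad\text{for all $w$ satisfying \eqref{eq:w}}.
\end{equation}
In the language of function algebras, the next lemma says that the law of $(e^{2i\Theta_j})_j$ must be a representing measure for the center of the polydisc.

\begin{lemma}\label{lem:fourier}
Property \eqref{eq:cauchy} holds if and only if
\begin{equation}\label{eq:fourier}
\E\,e^{2ik\cdot\Theta}=0\qquad\text{for every nonzero }k\in\{0,1,2,\dots\}^m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of the ratios, and let $\nu$ be the product of $m$ standard Cauchy laws. Property \eqref{eq:cauchy} says that $\mu\simeq\nu$. Under $\nu$, the variables $\zeta(z_j)$ are independent and uniform on the circle. So \eqref{eq:fourier} says that $\mu$ and $\nu$ give the same integral to every polynomial in $\zeta(z_1),\dots,\zeta(z_m)$. Necessity now follows from Lemma \ref{lem:product}.

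For sufficiency, let $t\ge0$. As a function of $\zeta$, the exponential $e^{itz}$ is bounded and analytic in the disc, and continuous up to the circle except at $-1$. Its Fej\'er means are polynomials in $\zeta$ that converge to it boundedly at every real $z$. Dominated convergence gives $\widehat\mu=\widehat\nu$ on $[0,\infty)^m$.
\end{proof}

\begin{example}
Invariance under a common rotation of the angles makes $\E e^{2ik\cdot\Theta}$ vanish for every $k\in\mathbb Z^m$ with $\sum_jk_j\ne0$. Remark 3.7 of \cite{Pil16} leaves open whether this invariance characterizes \eqref{eq:cauchy}. It does not. Take $m=2$ and
\[
f_{X,Y}(x,y)=\frac1{4\pi^2}\,e^{-(r_1^2+r_2^2)/2}\,\{1+\cos(2\theta_1-6\theta_2)\}.
\]
This density is symmetric in $x$ and $y$, so $X$ and $Y$ have the same law. The coefficient $\E e^{2ik\cdot\Theta}$ is nonzero exactly for $k=0$ and $k=\pm(1,-3)$. Hence \eqref{eq:cauchy} holds and rotational invariance fails. Theorem \ref{thm:main}(c) supplies singular examples as well. For $m=2$ these are close in spirit to the singular measures on the torus constructed by Rudin \cite[Section 2.4]{Rud69}.
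\end{example}

For centered Gaussian vectors, rotational invariance is necessary.

\begin{theorem}\label{thm:gauss}
Let $(X,Y)$ be centered and jointly Gaussian, with $\operatorname{Var}(Y_j)>0$ for all $j$. Then \eqref{eq:cauchy} holds if and only if $\E XX^\top=\E YY^\top$ and $\E XY^\top$ is antisymmetric.
\end{theorem}

\begin{proof}
The two conditions together say that $\E WW^\top=0$. If they hold, then $e^{i\theta}W$ has the same law as $W$ for every $\theta$. This is the situation of \cite{Pil16}, and \eqref{eq:fourier} follows.

Conversely, assume \eqref{eq:cauchy}. Regressing $X_j$ on $Y_j$ shows that $X_j/Y_j\sim\Cau$ only if $X_j$ and $Y_j$ are uncorrelated with equal variances. So $\E W_j^2=0$, and after rescaling each $W_j$ is standard normal in the plane. It remains to treat two distinct indices, say $1$ and $2$. By \eqref{eq:fourier},
\[
I:=\E\,\frac{W_1^2W_2^2}{|W_1|^2|W_2|^2}=0 .
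\]
Multiplying $W_1$ and $W_2$ by unimodular constants does not affect whether $I$ or $\E W_1W_2$ vanishes. Such rotations can diagonalize the $2\times2$ cross-covariance matrix of the two planar vectors. We may thus assume that $(Y_1,Y_2)$ and $(X_1,X_2)$ are independent pairs, with correlations $\rho_1$ and $\rho_2$ in $[-1,1]$. Then $\E W_1W_2=\rho_1-\rho_2$. By Fubini's theorem,
\[
I=\frac14\int_0^\infty\!\!\int_0^\infty\E\Big[W_1^2W_2^2\,e^{-(s|W_1|^2+t|W_2|^2)/2}\Big]\,ds\,dt .
\]

Fix $s,t>0$, and let $\E'$ denote expectation after tilting by the exponential factor. The two pairs remain independent, centered and Gaussian. With $\Delta_\ell=(1+s)(1+t)-st\rho_\ell^2$, their covariance matrices become
\[
\begin{pmatrix}\frac1s\big(1-\frac{1+t}{\Delta_\ell}\big)&\frac{\rho_\ell}{\Delta_\ell}\\[4pt]
\frac{\rho_\ell}{\Delta_\ell}&\frac1t\big(1-\frac{1+s}{\Delta_\ell}\big)\end{pmatrix},\qquad\ell=1,2 .
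\]
Wick's formula gives
\begin{align*}
\E'[W_1^2W_2^2]&=\E'W_1^2\;\E'W_2^2+2(\E'W_1W_2)^2\\
&=\frac{(1+s)(1+t)}{st}\Big(\frac1{\Delta_1}-\frac1{\Delta_2}\Big)^2+2\Big(\frac{\rho_1}{\Delta_1}-\frac{\rho_2}{\Delta_2}\Big)^2 .
\end{align*}
The function $\rho\mapsto\rho/\{(1+s)(1+t)-st\rho^2\}$ is strictly increasing on $[-1,1]$. If $\rho_1\ne\rho_2$, the last expression is therefore positive for all $s,t>0$, and so $I>0$. Hence $\rho_1=\rho_2$ and $\E W_1W_2=0$.
\end{proof}

When the covariance matrix of $(X,Y)$ is invertible, the condition in Theorem \ref{thm:gauss} says that its inverse has the form $\left(\begin{smallmatrix}A&B\\-B&A\end{smallmatrix}\right)$, with $A$ symmetric and $B$ antisymmetric. These are the matrices of \cite[Theorem 3.1]{Pil16}.

\end{document}
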